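# The Exact Almost-Sure Rate of Recursive Consistent Estimation with Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—A vector is to be estimated from linear measurements with noise uniform on $[-\delta,\delta]$. After $k$ samples, the recursive algorithm of Rangan and Goyal is known to have error $o(k^{-p})$ almost surely for all $p<1$, and mean-square error (MSE) $O(1/k^2)$. We show that the error is almost surely at most $(2\delta/\sigma+o(1))(\log\log k)/k$, where $\sigma$ is the excitation level. The measurement vectors may be dependent or deterministic, provided that they are bounded and exciting over blocks of length $o(k^{2/3})$. The exponent $2/3$ cannot be raised.

For deterministic vectors whose long-run excitation in some direction equals $\sigma$, a class that includes periodic sequences and realizations of i.i.d. ones, the constant $2\delta/\sigma$ is exact for almost every signal. In this setting the best constant over all estimators is $\delta/\sigma$, and a recursion storing $O(\log\log k)$ samples attains it. Storing a fixed number $m$ of samples brings the asymptotic MSE within a factor $1+O(e^{-cm})$ of the minimax risk.

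**Index Terms**—Consistent reconstruction, dithered quantization, law of the iterated logarithm, persistent excitation, recursive estimation.

## I. INTRODUCTION

Subtractive dither turns the error of a uniform quantizer into independent noise with a known hard bound. Decoding a dithered, overcomplete expansion of $x\in\mathbb R^r$ therefore amounts to estimating $x$ from

$$y_k=a_k'x+e_k,\qquad k=0,1,\ldots \tag{1}$$

where the vectors $a_k$ are known and the $e_k$ are independent and uniform on $[-\delta,\delta]$. A point $q$ is *consistent* with sample $k$ if $|y_k-a_k'q|\le\delta$.

Least squares ignores these constraints and has an MSE of order $1/k$. Rangan and Goyal [1] proposed projecting the current estimate onto the newest constraint. Their main theorem [1, Theorem 2] states that, for independent, bounded and persistently exciting $a_k$, the error is almost surely $o(k^{-p})$ for every $p<1$. Powell [2] later proved that the MSE is $O(1/k^2)$. Since the error is monotone, his bound and the Borel–Cantelli lemma give the almost-sure rate $o((\log k)^{1/2+\epsilon}/k)$.

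These results do not identify the true almost-sure rate, its constant, or the loss caused by discarding past samples. We address all three through the quantity

$$L(\tilde x)=\limsup_{k\to\infty}\frac{k\,\|x-\tilde x_k\|}{\log\log k}, \tag{2}$$

defined for any sequence of estimates $\tilde x_k$.

### A. Summary of Contribution

Our main result (Theorem 1) is that the algorithm of [1] has $L\le2\delta/\sigma$, where $\sigma$ is the excitation constant used in [1]. The dimension and the bound on $\|a_k\|$ do not otherwise enter. Independence of the $a_k$ is replaced by an averaging condition over blocks of length $o(k^{2/3})$. An extension to averaging conditions was suggested, but not pursued, in [1]. With any larger exponent the algorithm can fail to converge to $x$ (Theorem 5).

For deterministic $a_k$ that attain the level $\sigma$ in some direction (Assumption 2), the constants are exact. For almost every $x$, the algorithm has $L=2\delta/\sigma$ (Theorem 2), and every estimator has $L\ge\delta/\sigma$ (Theorem 3). Adding a short list of stored samples removes this factor of two, and a list of fixed size gives nearly minimax MSE (Theorem 4). This addresses the performance gap raised in the conclusion of [1].

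That conclusion also asks about undithered quantization. Theorem 6 gives the same orders of convergence without dither, when $\|x\|>\delta$ and the $a_k$ are i.i.d. with a density bounded below on the unit sphere.

### B. Related Work

The closest earlier work is [2], which also treats deterministic frames and points out that their ordering matters. For nonrecursive consistent estimation, see [3], the almost-sure convergence result in [4], and the finite-sample bounds in [5], [6]. Exact recursive updating of the consistent polytope is classical in set-membership identification [7]. Our rule instead has a prescribed capacity and only compares residuals.

When $r=1$ and $a_k=1$, the error is a running minimum of uniform variables, and Theorems 1 and 2 reduce to the classical iterated-logarithm law for minima [8]. We know of no earlier result of this kind for general $a_k$.

Several of our tools are borrowed. The energy identity (7) is from [1], and the exponential drift argument is in the manner of [9]. The lower bounds combine two-point testing, as in [1], with a random series of the kind used for individual lower bounds in learning theory [10]. Lemma 7 is a fixed-design counterpart of large-cell estimates for Poisson hyperplanes [11]. The centroid estimator goes back to Pitman [12].

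## II. ALGORITHM AND CONVERGENCE PROPERTIES

Starting from any fixed $\hat x_0$, the algorithm of [1] computes

$$\hat x_{k+1}=\hat x_k+\frac{a_k}{\|a_k\|^2}\,\phi(y_k-a_k'\hat x_k),\qquad \phi(e)=\operatorname{sgn}(e)\,(|e|-\delta)_+ . \tag{3}$$

No update is made if $a_k=0$. Let $\mathcal F_k$ be the $\sigma$-field generated by $a_i,e_i$ for $i<k$.

*Assumption 1:*

a) $e_k$ is uniform on $[-\delta,\delta]$ and independent of the pair $(\mathcal F_k,a_k)$.

b) $\|a_k\|^2\le M$ for all $k$.

c) There are deterministic blocks $I_j=\{k_j,\ldots,k_{j+1}-1\}$, with $1\le k_1<k_2<\cdots$ and lengths $T_j=o(k_j^{2/3})$, and constants $\sigma_j\to\sigma>0$, such that

$$E\Big[\sum_{k\in I_j}|a_k'z|\ \Big|\ \mathcal F_{k_j}\Big]\ge\sigma_jT_j\|z\|\qquad\forall z\in\mathbb R^r. \tag{4}$$

The hypothesis of [1, Theorem 2] is the special case of independent $a_k$ and $T_j=1$. Here the $a_k$ may also be deterministic or chosen by feedback.

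*Theorem 1:* Under Assumption 1, the following hold for every $x$.

a) $L(\hat x)\le 2\delta/\sigma$ almost surely.

b) $E\|x-\hat x_k\|^p=O(k^{-p})$ for every $p\ge2$.

c) For every $0<\lambda<\sigma/(2\delta)$ there is a constant $C$, independent of $x$ and $\hat x_0$, such that

$$\limsup_{k\to\infty}\Pr(k\|x-\hat x_k\|>t)\le Ce^{-\lambda t}\qquad\forall t>0.$$

*Proof:* See Appendix A. □

Equality in a) requires that $\sigma$ not be an underestimate.

*Assumption 2:* Assumption 1 holds, the $a_k$ are deterministic, and some unit vector $z_*$ satisfies

$$\lim_{k\to\infty}\frac1k\sum_{i<k}|a_i'z_*|=\sigma. \tag{5}$$

Every periodic spanning sequence qualifies, with the periods as blocks. So does almost every realization of a bounded i.i.d. sequence with $\sigma=\min_{\|z\|=1}E|a_0'z|>0$. To see this, take $k_j=j^2$, apply Hoeffding's inequality and the Borel–Cantelli lemma for a countable dense set of $z$, and use equicontinuity in $z$. By conditioning, the results below thus cover such i.i.d. vectors when they are independent of the noise.

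*Theorem 2:* Under Assumption 2, for Lebesgue-almost every $x$,

$$L(\hat x)=2\delta/\sigma\quad\text{almost surely.}$$

*Proof:* See Appendix B. □

Some $x$ must be excluded, since the error is identically zero when $x=\hat x_0$.

## III. LOWER BOUNDS AND OPTIMALITY

We next compare (3) with arbitrary estimators, that is, with sequences of Borel functions $\tilde x_k=\tilde x_k(y_0,\ldots,y_{k-1})$.

*Theorem 3:* Under Assumption 2, every estimator satisfies, for Lebesgue-almost every $x$,

$$L(\tilde x)\ge\delta/\sigma\quad\text{almost surely.}$$

*Proof:* See Appendix B. □

This bound can be reached recursively. Fix nondecreasing integer capacities $m_k$. Alongside (3), maintain a list $\mathcal L_k$ of samples, initially empty:

> To form $\mathcal L_{k+1}$, add sample $k$ to $\mathcal L_k$. If there are now more than $m_{k+1}$ samples, delete one with the smallest residual $|y_i-a_i'\hat x_{k+1}|$.

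An update takes $O(rm_{k+1})$ operations. Let $\Omega_k$ be the set of points consistent with all samples $i<k$, and let $\hat\Omega_k\supseteq\Omega_k$ be the set consistent with those in $\mathcal L_k$. Let

$$\mathcal R_k=\inf_{\tilde x_k}\ \sup_{x\in\mathbb R^r}E\|x-\tilde x_k\|^2$$

be the minimax risk with unlimited memory. In the next theorem, the estimate is taken to be $\hat x_k$ whenever $\hat\Omega_k$ is unbounded.

*Theorem 4:* Under Assumption 2, the following hold for every $x$.

a) Suppose $m_k\ge45(\sqrt M/\sigma)\log\log k$ for large $k$. Then, almost surely, $\hat\Omega_k=\Omega_k$ for all large $k$, and the center $\tilde x_k$ of the smallest ball containing $\hat\Omega_k$ satisfies $L(\tilde x)\le\delta/\sigma$.

b) Suppose $m_k=m$. Let $\tilde x_k$ be the centroid of $\hat\Omega_k$ if it lies within $2\delta m/(\sqrt M\,k)$ of $\hat x_k$, and let $\tilde x_k=\hat x_k$ otherwise. Then

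$$\limsup_{k\to\infty}\frac{E\|x-\tilde x_k\|^2}{\mathcal R_k}\le1+Ce^{-cm},$$

where $C,c>0$ depend only on $r$ and $\sigma/\sqrt M$.

*Proof:* See Appendix C. □

By criterion (2), algorithm (3) is therefore worse than the best estimator by a factor of exactly two in every dimension. Computing a center or centroid can be expensive when $r$ is large. However, it involves only the stored samples, and it is needed only when an estimate is requested.

## IV. TWO EXAMPLES

The simulations in [1] use $\delta=1$ and i.i.d. vectors uniform on the unit sphere of $\mathbb R^4$. Here $\sigma=4/(3\pi)$. For almost every $x$, algorithm (3) has $L=3\pi/2$, while the optimal value is $3\pi/4$.

The second example shows that the block length in Assumption 1 matters. If the $a_k$ rotate slowly, the error can rotate with them and lose very little length.

*Theorem 5:* Let $r=2$, $\delta=1/2$ and $2/3<\beta<1$. Put

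$$a_k=(\cos\theta_k,\sin\theta_k)',\qquad\theta_k=\eta k^{1-\beta},$$

with $\eta>0$ sufficiently small. Then (4) holds with $\sigma=2/\pi$ and $T_j=O(k_j^\beta)$. Nevertheless, whenever $\|x-\hat x_0-(0,1)'\|\le1/10$,

$$E\|x-\hat x_k\|^2\ge1/2\qquad\text{for all }k.$$

*Proof:* See Appendix D. □

## V. IMPLICATIONS FOR UNDITHERED QUANTIZATION

Suppose now that $y_k$ is obtained by rounding $a_k'x$ to a nearest multiple of $2\delta$. The noise is still bounded by $\delta$, but it is a function of $a_k$. Randomness in the directions can then take the place of dither.

*Theorem 6:* Let $r\ge2$, and let the $a_k$ be i.i.d. on the unit sphere with a density bounded away from zero. If $\|x\|>\delta$, then algorithm (3), applied to the undithered data, satisfies

$$\sup_kE\exp(\lambda k\|x-\hat x_k\|)<\infty$$

for some $\lambda>0$ depending on $x$, $\hat x_0$, $\delta$ and the density. Its MSE is $O(1/k^2)$, and $L(\hat x)<\infty$ almost surely.

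*Proof:* See Appendix E. □

Some condition on $\|x\|$ is necessary, because all signals with $\|x\|<\delta$ produce the same data.

## VI. CONCLUSION

Under Assumption 2, the almost-sure rate of recursive projection is $(\log\log k)/k$ for almost every signal, with twice the optimal constant. A list of $O(\log\log k)$ samples recovers the lost factor, and a list of fixed size suffices for nearly minimax MSE.

We have not settled the borderline case of blocks of length proportional to $k^{2/3}$, nor found the exact constant without dither.

## APPENDIX A
## PROOF OF THEOREM 1

In Appendices A–D we take $2\delta=M=1$, so that $\sigma\le1$. This is achieved by dividing $a_k$ by $\sqrt M$, dividing $y_k$ by $2\delta$, and multiplying $x$ and its estimates by $\sqrt M/(2\delta)$.

Put $w_k=x-\hat x_k$ and $u_k=a_k'w_k$. The size of the correction is

$$d_k=|\phi(u_k+e_k)|=(|u_k|-U_k)_+,\qquad U_k=\tfrac12-\operatorname{sgn}(u_k)e_k, \tag{6}$$

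where $\operatorname{sgn}0=1$. Given $(\mathcal F_k,a_k)$, the variable $U_k$ is uniform on $[0,1]$. The step has length $d_k/\|a_k\|$, and

$$\|w_k\|^2-\|w_{k+1}\|^2=\frac{d_k(2|u_k|-d_k)}{\|a_k\|^2}\ge\frac{d_k|u_k|}{\|a_k\|^2}\ge d_k^2. \tag{7}$$

Quotients with $a_k=0$ are read as zero. Relation (7) uses only the consistency of $x$ with sample $k$.

Write $R_j=\|w_{k_j}\|$, $Z_j=k_jR_j$ and $h_j=T_j/k_j$. Let $E_j$ and $\Pr_j$ denote conditioning on $\mathcal F_{k_j}$. By continuity, (4) also holds for $\mathcal F_{k_j}$-measurable $z$. Monotonicity of the error gives

$$k\|w_k\|\le(1+h_j)Z_j,\qquad k_j\le k\le k_{j+1}. \tag{8}$$

Moreover, $h_j\to0$, and $\sum h_j=\infty$ because $\prod(1+h_j)=\infty$. Hence, for any nonnegative sequence $\mu_j$,

$$\mu_{j+1}\le(1-h_j)\mu_j+Ch_j\ \text{ for large }j\quad\Longrightarrow\quad\limsup_j\mu_j\le C. \tag{9}$$

The first two lemmas show that the error becomes small. The next two extract the sharp constant.

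*Lemma 1:* There is $c>0$, depending on $\sigma$ and $\|w_0\|$, such that for large $j$,

$$E_j[R_j^2-R_{j+1}^2]\ge c\,T_j\min\{R_j^3,\ (R_j/T_j)^{3/2}\}.$$

*Proof:* Let $K=\max(1,\|w_0\|)$. By (6),

$$\frac{u_k^2}{2K}\le E[d_k\mid\mathcal F_k,a_k]\le\frac{u_k^2}{2}.$$

Set $X=E_j\sum_{k\in I_j}|u_k|^3/\|a_k\|^2$. By (7), the expected decrease is at least $X/(2K)$. Hölder's inequality and $\|a_k\|\le1$ give

$$E_j\sum_{k\in I_j}|u_k|\le T_j^{2/3}X^{1/3},\qquad E_j\sum_{k\in I_j}\frac{d_k}{\|a_k\|}\le E_j\sum_{k\in I_j}\frac{u_k^2}{\|a_k\|}\le T_j^{1/3}X^{2/3}.$$

For $k\in I_j$ we have $|a_k'w_{k_j}|\le|u_k|+\sum_{i\in I_j}d_i/\|a_i\|$. Thus (4) yields

$$\sigma_jT_jR_j\le T_j^{2/3}X^{1/3}+T_j^{4/3}X^{2/3}.$$

One of the two terms on the right is at least half the left side. Solving for $X$ proves the lemma. □

*Lemma 2:* For every $p\ge2$, $\sup_jEZ_j^p<\infty$.

*Proof:* Since $R_{j+1}^p\le R_j^{p-2}R_{j+1}^2$, Lemma 1 gives, when $R_j>0$,

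$$E_jZ_{j+1}^p\le(1+h_j)^pZ_j^p\Big(1-ch_j\min\{Z_j,\ k_jT_j^{-3/2}R_j^{-1/2}\}\Big).$$

The second entry of the minimum tends to infinity uniformly, because $T_j=o(k_j^{2/3})$ and $R_j\le\|w_0\|$. For large $j$, on $\{Z_j\ge(p+2)/c\}$, the right side is therefore at most $e^{-2h_j}Z_j^p\le(1-h_j)Z_j^p$.

On the complementary event, (8) gives $Z_{j+1}^p\le(1-h_j)Z_j^p+Ch_j$. Now apply (9). □

*Lemma 3:* Let $0<\epsilon<1$. On the event $\{T_jR_j\le\epsilon\}$,

$${\Pr}_j\big(R_{j+1}^2\le(1-\epsilon^2)R_j^2\big)\ge(\sigma_j-2\epsilon)T_jR_j.$$

*Proof:* For $k\in I_j$, let $N_k$ be the event that $d_i=0$ for all $k_j\le i<k$. Each step in the block makes a correction with conditional probability at most $R_j$, so $\Pr_j(N_k^c)\le\epsilon$.

The events $N_k\cap\{d_k>\epsilon R_j\}$ are disjoint, and by (7) each forces the stated contraction. On $N_k$ we have $u_k=a_k'w_{k_j}$ and $|u_k|<1$. By (6), the total probability of these events is

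$$\sum_{k\in I_j}E_j\big[\mathbf 1_{N_k}(|a_k'w_{k_j}|-\epsilon R_j)_+\big]\ge\sum_{k\in I_j}\big(E_j|a_k'w_{k_j}|-2\epsilon R_j\big).$$

Apply (4). □

The next lemma uses only the monotonicity of $\|w_k\|$ and $h_j\to0$.

*Lemma 4:* Let $0<\gamma<1$ and $\kappa>0$. Suppose $G_j\in\mathcal F_{k_j}$, $j\ge J$, are decreasing events such that

$${\Pr}_j(R_{j+1}\le\gamma R_j)\ge\kappa T_jR_j\quad\text{on }G_j.$$

Put $G=\bigcap G_j$. Then, for $0<\lambda<\kappa$,

$$\limsup_kE\big[e^{\lambda k\|w_k\|}\mathbf 1_G\big]\le C(\gamma,\kappa,\lambda), \tag{10}$$

and $L(\hat x)\le1/\kappa$ almost surely on $G$.

*Proof:* We always have $Z_{j+1}\le(1+h_j)Z_j$, and a contraction lowers this bound by at least $(1-\gamma)Z_j$. Since $T_jR_j=h_jZ_j$, on $G_j$ we obtain

$$E_je^{\lambda Z_{j+1}}\le e^{\lambda Z_j}\exp\Big\{h_jZ_j\big[\lambda-\kappa(1-e^{-\lambda(1-\gamma)Z_j})\big]\Big\}.$$

There is a threshold, depending only on $\gamma,\kappa,\lambda$, such that the last factor is at most $e^{-2h_j}$ when $Z_j$ exceeds it. Below the threshold, the right side is at most $(1-h_j)e^{\lambda Z_j}+Ch_j$ for large $j$. Hence (9) applies to $\mu_j=E[e^{\lambda Z_j}\mathbf 1_{G_j}]$. Using this with a slightly larger $\lambda$, together with (8), gives (10).

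Now fix $\theta>1$ and consider $k=\lceil\theta^i\rceil$. By Markov's inequality,

$$\Pr\big(G\cap\{k\|w_k\|>\theta\lambda^{-1}\log i\}\big)=O(i^{-\theta}).$$

The Borel–Cantelli lemma and monotonicity give $L(\hat x)\le\theta^2/\lambda$ almost surely on $G$. Let $\theta\downarrow1$ and $\lambda\uparrow\kappa$. □

Part b) of the theorem follows from Lemma 2 and (8). For a) and c), fix $0<\epsilon<\sigma/3$ and put

$$G_j=\{T_iR_i\le\epsilon\text{ for all }J\le i\le j\}.$$

For large $J$, Lemma 3 verifies the hypothesis of Lemma 4 with $\gamma=\sqrt{1-\epsilon^2}$ and $\kappa=\sigma-3\epsilon$. Lemma 2 with $p=6$ gives

$$\Pr(T_iR_i>\epsilon)=O(h_i^6)=O(k_i^{-2}),$$

so $\Pr(G)\to1$ as $J\to\infty$. The constant in (10) does not depend on $J$ or $w_0$. Letting $J\to\infty$, and noting that $\epsilon$ is arbitrarily small, proves a) and c).

## APPENDIX B
## PROOFS OF THEOREMS 2 AND 3

Both proofs use a sequence of two-point experiments. Fix $c>0$ and put

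$$n_l=(l!)^3,\qquad\rho_l=\frac{2c\log l}{n_l}.$$

*Stage $l$* is the following experiment. Fix a point $q_0$ and the values of $y_k$ for $k<n_{l-1}$. Put $q_1=q_0+\rho_lz_*$, draw a fair bit $\xi$, and generate the samples $n_{l-1}\le k<n_l$ from the signal $q_\xi$. We say that the estimator *errs* if

$$k\|q_\xi-\tilde x_k\|\ge c\log l\quad\text{for some }k\in[n_{l-1},n_l].$$

*Lemma 5:* Suppose that, for all large $l$, the estimator errs with probability at least $1/l$, whatever $q_0$ and the earlier data may be. Then, for almost every $x$, $L(\tilde x)\ge c$ almost surely.

*Proof:* Fix $x^0$, take independent fair bits $\xi_i$, and define

$$x^{(l)}=x^0+\sum_{i=2}^l\xi_i\rho_iz_*,\qquad X=\lim_lx^{(l)}.$$

Then $n_l\|X-x^{(l)}\|\le\epsilon_l$, where $\epsilon_l=n_l\sum_{i>l}\rho_i=O(l^{-3}\log l)$.

Let $P$ be the joint law of the bits and of data generated from $X$. Let $Q_J$ be the law under which the samples before $n_J$ are generated from $x^{(J)}$, and those of each stage $l>J$ from $x^{(l)}$. Shifting the signal by $w$ changes the law of one sample by at most $\|w\|$ in total variation. So the total variation distance between $P$ and $Q_J$ is at most $\sum_{l\ge J}\epsilon_l$, which tends to zero.

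Consider the events

$$\{k\|x^{(l)}-\tilde x_k\|\ge c\log l\text{ for some }k\in[n_{l-1},n_l]\}.$$

Under $Q_J$, for large $l$, the $l$th event has probability at least $1/l$ given the earlier bits and data. By Lévy's conditional Borel–Cantelli lemma, infinitely many occur $Q_J$-almost surely. Letting $J\to\infty$, the same holds $P$-almost surely. Since $\log\log k\sim\log l$ on $[n_{l-1},n_l]$, we obtain $L(\tilde x)\ge c$ for the signal $X$.

Thus the measurable function $f(x)=\Pr_x(L(\tilde x)<c)$ satisfies $Ef(X)=0$ for every $x^0$. Integrating over $x^0$ and using translation invariance gives $\int f=0$. □

Below, $\rho=\rho_l$, and asymptotic notation refers to $l\to\infty$, uniformly in $q_0$ and the earlier data.

If $\|w\|\le2\rho$, a sample generated from a point $q$ is consistent with $q\pm w$ with probability $1-|a_k'w|$, for either sign. Any specified set of samples with indices below $n$ is therefore consistent with the shifted point with probability at least

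$$\exp\Big(-(1+o(1))\sum_{k<n}|a_k'w|\Big). \tag{11}$$

Call a sample *ambiguous* if it is consistent with both $q_0$ and $q_1$. It then has the same likelihood under both signals. As long as all samples of the stage are ambiguous, $\xi$ remains conditionally fair.

*Proof of Theorem 3:* Take $c<1/(2\sigma)$. By (5) and (11), all samples of the stage are ambiguous with probability at least $l^{-2c\sigma-o(1)}$. One of $q_0,q_1$ is at distance at least $\rho/2$ from $\tilde x_{n_l}$, so the estimator then errs with conditional probability at least $1/2$. Since $2c\sigma<1$, Lemma 5 applies. Let $c\uparrow1/(2\sigma)$ along a sequence. □

For Theorem 2, the ambiguous samples serve a different purpose: they align the error of (3) with $z_*$. Take $c<1/\sigma$, and choose $0<\eta<1/8$ with

$$4\eta+c(\sigma+2\eta)<1. \tag{12}$$

Put $b=\lceil\eta n_l\rceil$. For large $l$ we have $n_{l-1}\le b$ and $2b\le n_l/4$. Also, $b\rho\sim2c\eta\log l$.

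Let $S$ be the segment $[q_0,q_1]$, and let $\Delta_k$ be the distance from $\hat x_k$ to $S$. Define the stopping time

$$\tau=\min\{k\ge b:\ \Delta_k\le\eta\rho\ \text{ or }\ \Delta_k\ge\rho/\eta\}.$$

*Lemma 6:* Conditionally on all samples $n_{l-1}\le k<2b$ being ambiguous, $\tau<2b$ with probability $1-o(1)$.

*Proof:* Under the conditional law these samples are independent. Each is uniform on the interval of values consistent with both endpoints, which has length $1-\rho|a_k'z_*|\in[1/2,1]$. Condition also on the data before time $b$. We may assume $\Delta_b<\rho/\eta$.

Every point of $S$ is consistent with these samples. Applying (7) to the point of $S$ nearest to $\hat x_k$ gives $\Delta_{k+1}^2\le\Delta_k^2-d_k^2$.

For $b\le k<2b$, let $g_k$ be the distance from $a_k'\hat x_k$ to the interval $\{a_k'q:q\in S\}$. Then $g_k\le\rho/\eta\le1/2$. Moreover $d_k=(g_k-V_k)_+$, where, given the past, $V_k$ is uniform on $[0,1-\rho|a_k'z_*|]$. Thus $d_k^2$ has conditional mean at least $g_k^3/3$, and a correction has conditional probability at most $2g_k$. By Hölder's inequality,

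$$E\sum_{b\le k<2b}g_k\le b^{2/3}(3\rho^2/\eta^2)^{1/3}=O((\log l)^{2/3}).$$

With probability $1-o(1)$, both $\sum g_k$ and the number of corrections in $[b,2b)$ are therefore at most $(\log l)^{3/4}$. We work on this event. By (5),

$$\sum_{b\le k<2b}\big(|a_k'(\hat x_k-q_0)|+|a_k'(\hat x_k-q_1)|\big)=\sum_{b\le k<2b}\big(2g_k+\rho|a_k'z_*|\big)=(\sigma+o(1))b\rho.$$

The blocks $I_j$ that meet $[b,2b)$ have length at most $b^{2/3}$. Those contained in it and free of corrections thus have total length $(1-o(1))b$. The estimate is constant on each of them, so by (4) the left side is at least

$$(\sigma-o(1))\,b\min_{b\le k<2b}\big(\|\hat x_k-q_0\|+\|\hat x_k-q_1\|\big).$$

The minimum is therefore at most $(1+o(1))\rho$. A point whose distances to $q_0$ and $q_1$ have such a sum lies within $o(\rho)$ of $S$. Hence $\tau<2b$ for large $l$. □

*Proof of Theorem 2:* Let $A$ be the event that $\tau<2b$ and all samples of the stage before $\tau$ are ambiguous. By Lemma 6 and (11),

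$$\Pr(A)\ge l^{-4c\sigma\eta-o(1)}\ge l^{-4\eta-o(1)}.$$

On $A$, the bit $\xi$ is fair given the data before $\tau$. So, with conditional probability at least $1/2$, the vector $w=q_\xi-\hat x_\tau$ has $\|w\|\ge\rho/2$. Condition on such data and such a bit.

If $\Delta_\tau\ge\rho/\eta$, then $\tau\|w\|\ge n_l\rho=2c\log l$, and the algorithm has already erred.

Otherwise $\|w\|\le2\rho$, and the component of $w$ orthogonal to $z_*$ has norm at most $\eta\rho\le2\eta\|w\|$. Put $n=\lceil c\log l/\|w\|\rceil$. Then $\tau<n_l/4\le n\le n_l$, and (5) gives

$$\sum_{k<n}|a_k'w|\le(\sigma+2\eta+o(1))\,c\log l.$$

The noise from time $\tau$ onward is independent of the conditioning. By (11), with probability at least $l^{-c(\sigma+2\eta)-o(1)}$, samples $\tau,\ldots,n-1$ are all consistent with $\hat x_\tau$. In that case $\hat x_n=\hat x_\tau$, and the algorithm errs at time $n$.

By (12), the total probability of erring exceeds $1/l$ for large $l$. Lemma 5 gives $L(\hat x)\ge c$. Let $c\uparrow1/\sigma$ along a sequence and combine with Theorem 1a). □

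## APPENDIX C
## PROOF OF THEOREM 4

Let $\varrho_k\in[0,\infty]$ be the radius of the smallest ball containing $\Omega_k$. It is nonincreasing in $k$.

*Lemma 7:* For $0<\lambda<2\sigma$ there is $C=C(r,\sigma,\lambda)$ such that, for all large $k$,

$$\Pr(k\varrho_k>t)\le Ce^{-\lambda t}\qquad\forall t>0.$$

Consequently, $\limsup k\varrho_k/\log\log k\le1/(2\sigma)$ almost surely.

*Proof:* Fix a small $\epsilon>0$. Summing (4) over blocks gives $\sum_{i<k}|a_i'z|\ge(\sigma-\epsilon)k\|z\|$ for large $k$ and all $z$.

Put $\rho=t/k$ and suppose $\varrho_k>\rho$. Intersect $\Omega_k$ with a large ball and shrink the result toward $x$. This gives a compact subset of $\Omega_k$ that contains $x$ and has circumradius exactly $\rho$. The center $o$ of its smallest enclosing ball lies in the convex hull of the contact points. By Carathéodory's theorem, it is a convex combination

$$o=\sum_{\nu=0}^r\alpha_\nu p_\nu,\qquad p_\nu\in\Omega_k,\quad\|p_\nu-o\|=\rho,\quad\|p_\nu-x\|\le2\rho.$$

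Let $W_i(p)=\max_\nu a_i'p_\nu-\min_\nu a_i'p_\nu$. The mean absolute deviation of a random variable is at most half its range. Hence

$$\sum_{i<k}W_i(p)\ge2\sum_\nu\alpha_\nu\sum_{i<k}|a_i'(p_\nu-o)|\ge2(\sigma-\epsilon)t.$$

Fix an $\epsilon\rho$-net of the ball of radius $2\rho$ about $x$, with at most $(1+4/\epsilon)^r$ points. Replacing each $p_\nu$ by a nearest net point $q_\nu$ gives

$$\sum_{i<k}W_i(q)\ge(2\sigma-4\epsilon)t,\qquad|y_i-a_i'q_\nu|\le\tfrac12+\epsilon\rho\quad\text{for all }i<k\text{ and all }\nu.$$

For a fixed tuple $q$ satisfying the first condition, the second has probability at most

$$\prod_{i<k}\big(1+2\epsilon\rho-W_i(q)\big)_+\le e^{-(2\sigma-6\epsilon)t}.$$

A union bound over tuples proves the tail estimate. The almost-sure statement follows as at the end of Lemma 4. □

The slacks $s_i=\frac12-|e_i|$ are i.i.d. and uniform on $[0,1/2]$. Call sample $i<n$ *active at time $n$* if $s_i\le2\varrho_n$. Define

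$$H_k=\#\{i<k:\ s_i\le2\varrho_k+2\|w_k\|\}.$$

*Lemma 8:* If $\mathcal L_n$ contains every sample active at time $n$, then $\hat\Omega_n=\Omega_n$. If such a sample is deleted in forming $\mathcal L_k$, $k\le n$, then $H_k>m_k$.

*Proof:* Every point of $\Omega_n$ is within $2\varrho_n$ of $x$, so it satisfies all inactive constraints strictly. If some $q$ belonged to $\hat\Omega_n\setminus\Omega_n$, the last point of $\Omega_n$ on the segment from $x$ to $q$ would meet an unlisted constraint with equality. This proves the first claim.

The residual $|y_i-a_i'\hat x_k|$ differs from $\frac12-s_i$ by at most $\|w_k\|$. If an active sample $i$ is deleted, each of the more than $m_k$ candidates $i'$ has

$$s_{i'}\le s_i+2\|w_k\|\le2\varrho_n+2\|w_k\|\le2\varrho_k+2\|w_k\|.\qquad\square$$

Put $Y_k=k(\varrho_k+\|w_k\|)$. If $Y_{2^\nu}\le t$, then by monotonicity, for $2^\nu\le k<2^{\nu+1}$,

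$$H_k\le B_\nu(t):=\#\{i<2^{\nu+1}:\ s_i\le2t/2^\nu\}.$$

This count is binomial with mean at most $8t$. Since $Ee^{B_\nu(t)}\le e^{8(e-1)t}$,

$$\Pr(B_\nu(t)>22t)\le e^{-8t}. \tag{13}$$

*Proof of a):* Take $t=2\sigma^{-1}\log\nu$. By Theorem 1a) and Lemma 7, almost surely $Y_{2^\nu}\le t$ for large $\nu$. By (13) and the Borel–Cantelli lemma, also $B_\nu(t)\le44\sigma^{-1}\log\nu$ for large $\nu$. Thus $H_k\le m_k$ from some random time onward.

The finitely many samples deleted before that time have positive slacks. They eventually become inactive, because $\varrho_n\to0$. Lemma 8 now gives $\hat\Omega_n=\Omega_n$ for all large $n$. Then $\|x-\tilde x_n\|\le\varrho_n$, and Lemma 7 completes the proof. □

*Proof of b):* Here $C,c>0$ depend only on $r$ and $\sigma$, and may change from line to line. Take $t=m/22$. Theorem 1c) and Lemma 7 give

$$\limsup_k\Pr(Y_k>t)\le Ce^{-cm}.$$

The interval $[e^{-m}n,n]$ meets at most $2m+2$ dyadic ranges. By (13), the probability that $H_k>m$ somewhere in this interval has upper limit at most $Ce^{-cm}$.

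A sample deleted earlier has index below $e^{-m}n$. The probability that any such index is active at time $n$ is at most

$$\Pr(n\varrho_n>m)+(e^{-m}n+1)\frac{4m}{n}.$$

By Lemmas 7 and 8, the event $A_n=\{\hat\Omega_n=\Omega_n,\ Y_n\le m/2\}$ therefore satisfies

$$\limsup_n\Pr(A_n^c)\le Ce^{-cm}.$$

Let $\bar x_n$ be the centroid of $\Omega_n$. On $A_n$ we have $\|\bar x_n-\hat x_n\|\le2\varrho_n+\|w_n\|\le m/n$, so $\tilde x_n=\bar x_n$. In all cases $n\|x-\tilde x_n\|\le n\|w_n\|+m$.

Integrating the tail in Theorem 1c), with Theorem 1b) for $p=6$ supplying a dominating function, gives $\limsup E(n\|w_n\|)^4\le C$. The Cauchy–Schwarz inequality then yields

$$n^2E\|x-\tilde x_n\|^2\le n^2E\|x-\bar x_n\|^2+Ce^{-cm}+o(1). \tag{14}$$

It remains to identify $\mathcal R_n$, by the standard argument for the Pitman estimator. The law of $\Omega_n-x$ does not depend on $x$, so $\bar x_n$ has constant risk, finite for large $n$. For a uniform prior on a ball, the Bayes estimator equals $\bar x_n$ whenever $\Omega_n$ lies in that ball. Letting the radius grow, Fatou's lemma shows that the Bayes risks approach this constant. Hence $\mathcal R_n=E\|x-\bar x_n\|^2$.

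Finally, for two equally likely signals at distance $1/(2n)$, all $n$ samples are ambiguous with probability at least $1/2$. On that event the conditional MSE of any estimator is at least $1/(16n^2)$. Thus $n^2\mathcal R_n\ge1/32$. Dividing (14) by $n^2\mathcal R_n$ proves b). □

## APPENDIX D
## PROOF OF THEOREM 5

Let $k_j=\lceil(j\pi/\eta)^{1/(1-\beta)}\rceil$, so that $T_j=O(k_j^\beta)$. During block $j$ the angle advances by $\pi+o(1)$. Its increments tend to zero, and their ratios within the block tend to one. By Riemann sums, the block average of $|a_k'z|$ converges to $2/\pi$ uniformly over unit vectors $z$. This proves (4).

Put

$$\bar u_k=|a_k'w_{k+1}|=\min(|u_k|,U_k),\qquad\ell_k=\|w_k\|^2-\|w_{k+1}\|^2=u_k^2-\bar u_k^2.$$

Integrating over $U_k$ gives $E[\ell_k\mid\mathcal F_k]\ge\frac23\min(|u_k|,1)^3$. Hence $E\ell_k\ge\frac23E\bar u_k^3$.

With $t_k=\|w_0\|(\theta_{k+1}-\theta_k)$, we have $|u_{k+1}|\le\bar u_k+t_k$. By Young's inequality,

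$$u_{k+1}^2-\bar u_k^2\le\tfrac13\bar u_k^3+2t_k^{3/2}+t_k^2.$$

Since $\sum_{k\le n}\ell_k\le u_0^2+\sum_{k<n}(u_{k+1}^2-\bar u_k^2)$, taking expectations gives

$$\tfrac12E\sum_{k\le n}\ell_k\le u_0^2+\sum_{k\ge0}\big(2t_k^{3/2}+t_k^2\big).$$

Now $t_k\le\|w_0\|\,\eta\max(k,1)^{-\beta}$ and $3\beta/2>1$, so the last sum is $O(\eta^{3/2})$. Since $0.9\le\|w_0\|\le1.1$ and $|u_0|\le0.1$,

$$E\|w_{n+1}\|^2\ge0.81-0.02-O(\eta^{3/2})\ge1/2$$

for small $\eta$, uniformly in $n$ and in the admissible $x$.

## APPENDIX E
## PROOF OF THEOREM 6

Because $\|x\|>\delta$, the set $\Gamma=\{a:\|a\|=1,\ a'x=\delta\}$ is a sphere of positive radius in an affine hyperplane that misses the origin. It therefore spans $\mathbb R^r$. By compactness, there is $\alpha>0$ such that every $w$ admits some $a_*\in\Gamma$ with $|a_*'w|\ge3\alpha\|w\|$.

Apply this to $w=w_k$. Suppose $R=\|w_k\|>0$, and let $s=\operatorname{sgn}(a_*'w_k)$. Consider the unit vectors $a$ with

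$$\|a-a_*\|\le\alpha,\qquad0<s(a'x-\delta)\le\min(\alpha R,\delta).$$

The function $a\mapsto a'x$ has nonzero spherical gradient on $\Gamma$, and the orthogonal maps fixing $x$ act transitively on $\Gamma$. This set therefore has probability at least $\kappa R$, with $\kappa>0$ independent of $a_*$, $s$ and $R\le\|w_0\|$.

If $a_k$ falls in the set, then $y_k=\delta+s\delta$ and $s\,a_k'w_k\ge2\alpha R$. Hence

$$s(y_k-a_k'\hat x_k)=\delta-s(a_k'x-\delta)+s\,a_k'w_k\ge\delta+\alpha R.$$

Thus $d_k\ge\alpha R$. Relation (7) remains valid without dither, and gives $\|w_{k+1}\|^2\le(1-\alpha^2)R^2$.

Lemma 4 now applies with $T_j=1$, $\gamma=\sqrt{1-\alpha^2}$, and every $G_j$ equal to the sure event. It gives the exponential moment bound, hence the MSE bound, and $L(\hat x)\le1/\kappa$.

## REFERENCES

[1] S. Rangan and V. K. Goyal, "Recursive consistent estimation with bounded noise," *IEEE Trans. Inform. Theory*, vol. 47, pp. 457–464, 2001.

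[2] A. M. Powell, "Mean squared error bounds for the Rangan–Goyal soft thresholding algorithm," *Appl. Comput. Harmon. Anal.*, vol. 29, pp. 251–271, 2010.

[3] V. K. Goyal, M. Vetterli, and N. T. Thao, "Quantized overcomplete expansions in $\mathbb R^N$: Analysis, synthesis, and algorithms," *IEEE Trans. Inform. Theory*, vol. 44, pp. 16–31, 1998.

[4] E.-W. Bai, H. Cho, and R. Tempo, "Convergence properties of the membership set," *Automatica*, vol. 34, pp. 1245–1249, 1998.

[5] A. M. Powell and J. T. Whitehouse, "Error bounds for consistent reconstruction: Random polytopes and coverage processes," *Found. Comput. Math.*, vol. 16, 2016; arXiv:1405.7094.

[6] Y. Yi and M. Neykov, "Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise," *Bernoulli*, vol. 30, 2024; arXiv:2108.07630.

[7] E. Walter and H. Piet-Lahanier, "Exact recursive polyhedral description of the feasible parameter set for bounded-error models," *IEEE Trans. Automat. Contr.*, vol. 34, pp. 911–915, 1989.

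[8] H. Robbins and D. Siegmund, "On the law of the iterated logarithm for maxima and minima," in *Proc. 6th Berkeley Symp. Math. Statist. Probab.*, vol. 3, 1972, pp. 51–70.

[9] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, vol. 14, pp. 502–525, 1982.

[10] A. Antos and G. Lugosi, "Strong minimax lower bounds for learning," *Machine Learning*, vol. 30, pp. 31–56, 1998.

[11] D. Hug and R. Schneider, "Asymptotic shapes of large cells in random tessellations," *Geom. Funct. Anal.*, vol. 17, pp. 156–191, 2007.

[12] E. J. G. Pitman, "The estimation of the location and scale parameters of a continuous population of any given form," *Biometrika*, vol. 30, pp. 391–421, 1939.
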